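# Clearing Combinatorial Exchanges with Limited Disposal: Arbitrary Small Bundles, Random Directions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial exchange should accept the profitable bids, and it should match supply to demand in every item. Rounding a linear program achieves the first goal, but can leave all $m$ items unbalanced. We give a polynomial-time trade-off between the two goals. Each bid involves at most $k$ items, for a constant $k$, and at most $U$ units of each, with $U$ polynomially bounded. The bundles are otherwise *arbitrary*, but each is equally likely to be requested or offered, independently of the others. For any $r$ between inverse-polynomial and $mU$, our algorithm leaves at most $r$ items unbalanced in expectation. It rejects an arbitrarily small constant fraction of the bids, plus $r(mU/r)^{k/2}$ more, up to an arbitrarily small polynomial factor.

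We then price disposal. Suppose that reference prices are known, that bids gain at most 1 at those prices, and that each unit of excess or shortage costs $\gamma$. In a single-unit exchange, the additive loss in surplus is then about $m\gamma^{1-2/k}$, where rounding gives $m\gamma$. Finally, under a sparse learning-with-errors hypothesis, we show that the exponents $k/2$ and $1-2/k$ are optimal for single-unit exchanges with $k\ge3$.

### Categories and Subject Descriptors

F.2 [**Theory of computation**]: Analysis of algorithms and problem complexity; J.4 [**Computer applications**]: Social and behavioral sciences—*Economics*

## 1. INTRODUCTION

In a combinatorial exchange, one bid can buy some items and sell others, and it is accepted or rejected as a whole. The winning bids therefore rarely fit together exactly. This matters when leftover goods are expensive to dispose of and missing goods are expensive to replace.

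Sandholm, Suri, Gilpin, and Levine [21] studied winner determination with free disposal and with no disposal. Both are hard in the worst case (see also [3]). In their experiments on multi-unit exchanges without disposal, even feasible trades were hard to find. They asked for specialized algorithms for exchanges, and proposed studying disposal at a cost.

Existing methods cover the two ends of that spectrum. The linear relaxation needs at most $m$ partial bids [15], and Beck–Fiala rounding [5] leaves a small imbalance in possibly every item. Balanced or almost balanced solutions exist in many random models [7, 11], but the general algorithms for exact balance are far from polynomial when $m$ is large [7, 9]. The closest work is on the *hypergraph Moore bound* [12, 13]. It says that among any $r(m/r)^{k/2}\,\mathrm{polylog}\,m$ bundles of $k$ items, some nonempty set of $O(r\log m)$ bundles covers every item an even number of times. The known ways to find such a set take time exponential in $r$. For bounded $r$, small balanced structures are well understood [20], and they serve as absorbers in random hypergraphs [10].

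In this paper we show that *at essentially the same number of bids, polynomial time suffices if $r$ items may be left unbalanced, and almost all the bids can be accepted.* We assume that the bundle size $k$ is fixed, that quantities are polynomially bounded, and that the directions of the bids are random. Nothing is assumed about which items are bundled together. For example, among $m^{1.4}$ single-unit bids on three items each, we accept 99% while leaving about $m^{0.2}$ items unbalanced, both in expectation. For single-unit exchanges we prove a matching conditional lower bound. The degree of the polynomial is large, so our results concern complexity and not practical speed.

We first define the markets and state the guarantees. We then present the algorithm, and end with the lower bound.

## 2. EXCHANGES WITH LIMITED DISPOSAL

In this section we state the main theorem and derive its consequences. Throughout, $k\ge2$ and $\varepsilon,\eta\in(0,1)$ are constants, and $O(\cdot)$ hides factors that depend only on them.

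### 2.1 Unbiased Exchanges

**Definition 1.** *There are $m$ items and $n$ bids. Bid $j$ requests a nonzero bundle $\lambda_j\in\{-U,\dots,U\}^m$ with at most $k$ nonzero entries, where negative entries are sales. The exchange is* unbiased *if $\lambda_j=\sigma_ja_j$, where the vectors $a_j$ are arbitrary and the signs $\sigma_j$ are independent and uniform. The* net demand *of an outcome $x\in\{0,1\}^n$ is $z=\sum_jx_j\lambda_j$. Item $i$ is* unbalanced *if $z_i\ne0$.*

We may take the first nonzero entry of $a_j$ to be positive, so that $a_j$ and $\sigma_j$ can be read off the bid. Let $N\ge n+mU$ be a size parameter.

**Theorem 2.1.** *There is a randomized algorithm, running in time polynomial in $N$, with the following guarantee.¹ Given an unbiased exchange and a rational $r\in[1/N,mU]$, it rejects at most*
$$\eta n+O\!\left(N^{\varepsilon}\,r\,(mU/r)^{k/2}\right)$$
*bids in expectation. The expected number of unbalanced items is at most $r$, and $\mathbb E\|z\|_1\le Ur$.*

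We prove the theorem in Section 3. For $r<1$, it gives exact balance with probability at least $1-r$.

**Remark:** An unbalanced item can be in excess or in shortage. For arbitrary bundles, allowing excess alone may not help: if every bid buys as many units as it sells, then $z\le0$ forces $z=0$.

¹ Expectations are over the directions and the algorithm's random choices. The running time is an expectation too, since we sample Poisson variables and rational probabilities exactly.

### 2.2 Disposal at a Cost

**Definition 2.** *In a* priced *unbiased exchange, bid $j$ has price $p_j=w\cdot\lambda_j+g_j$. The* reference prices *$w\in\mathbb R^m$ are known. The* margins *$g_j\le1$ are arbitrary, but are fixed before the directions are drawn. The administrator settles the net demand at the reference prices and pays an additional $\gamma$ per unit. The* net surplus *is thus $\sum_jg_jx_j-\gamma\|z\|_1$.*

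No outcome, even a fractional one, has net surplus above $V=\sum_j\max(g_j,0)$.

The exchange benchmark of [21] has this symmetry, although its bundle sizes are unbounded. There a price is a uniform $\xi\in[0,1]$ times the net number of units. With all reference prices equal to $1/2$, the map $(\lambda,\xi)\mapsto(-\lambda,1-\xi)$ preserves both the distribution and the margin.

**Corollary 2.1.** *In a priced unbiased exchange, each of the following can be achieved in time polynomial in $N$.*

*(a) If $1\le\gamma U\le(mU)^{k/2}$, an expected net surplus of at least*
$$(1-\eta)V-O\!\left(N^\varepsilon\, mU(\gamma U)^{1-2/k}\right).$$

*(b) Exact balance, with an expected surplus of at least $(1-\eta)V-O(N^\varepsilon(mU)^{k/2})$.*

PROOF. For $0\le i\le\lceil\log_2n\rceil$, apply Theorem 2.1 to the bids with margins in $(2^{-i-1},2^{-i}]$. Reject all other bids. The expected positive margin lost is at most
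$$1+2\eta V+O(N^\varepsilon r(mU/r)^{k/2}).$$
For (a), take $r\le mU$ within a factor of two of $mU(\gamma U)^{-2/k}$. The expected settlement cost is $O(\gamma Ur\log N)$, which is within the claimed bound. For (b), take $r$ of order $N^{-\varepsilon}$, and reject everything if some item is unbalanced. That happens with probability $o(1)$. Finally, rescale $\varepsilon$ and $\eta$. □

### 2.3 Set Systems

If the algorithm may choose the directions, then no randomness in the input is needed.

**Corollary 2.2.** *Consider any $m$ subsets of an $n$-element set, with each element in at most $k$ subsets. Let $1\le r\le m$. A randomized polynomial-time algorithm colors all but*
$$\eta n+O\big((n+m)^\varepsilon r(m/r)^{k/2}\big)$$
*elements red or blue, so that the discrepancies of the $m$ subsets sum to at most $r$. Both bounds hold in expectation.*

PROOF. Color the elements that lie in no subset arbitrarily. Give the incidence vectors of the others random signs, apply Theorem 2.1, and color each accepted element by its sign. □

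## 3. THE CLEARING ALGORITHM

The algorithm trades against a small random stock of goods, whose distribution never changes. The imbalance is the difference between the final and the initial stock, however many bids are accepted.

Stationary walks were used for vector balancing in [16], and our stock resembles a vertex of a Kikuchi graph [22]. The difficulty is that a small stock can serve only a tiny fraction of the bids directly. We show that almost every bid can be served with the help of a constant number of other bids.

We write $C$ for constants depending only on $k,\varepsilon,\eta$, and $\Lambda$ for quantities of the form $C(\log N)^C$. Their values may change from line to line. We assume that $N$ is large, since otherwise all bids can be rejected.

A *lot* is an integer vector with at most one nonzero entry, of absolute value at most $U$. There are $M=2mU+1$ lots. Set
$$K=\lceil N^{\varepsilon/k}\rceil,\qquad R=r/K^2,\qquad D=M/R,\qquad \rho=KR,\qquad\theta=K^{-1/2}.$$
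Then $D\ge1$. Also set
$$E=KRD^{k/2}=K^{k-1}r(M/r)^{k/2},$$
so that $\Lambda E=O(N^\varepsilon r(mU/r)^{k/2})$.

### 3.1 Trading Against a Stock

**Definition 3.** *A* stock *is a random element $\omega$ of a countable set, with law $\pi$, together with a* content *$c(\omega)\in\mathbb Z^m$ given as a sum of lots. A* link *for bid $j$ is a finite measure on triples $(\omega,\omega',S)$ such that $S\in\{-1,0,1\}^n$, $S_j=0$, and*
$$a_j+\sum_lS_la_l=c(\omega')-c(\omega).\tag{1}$$

We write $|S|$ for the number of nonzero entries of $S$.

**Lemma 3.1.** *From $a_1,\dots,a_n$ alone, one can construct a stock with at most $\Lambda\rho$ lots in expectation, and links $L_1,\dots,L_n$, with the following properties.*

*(a) Always $|S|\le C$, and $L_j(S_l\neq0)\le C\theta$ for all $j$ and $l$.*

*(b) Under $L_j$, the marginals of $\omega$ and $\omega'$ have densities with respect to $\pi$ whose second moments are at most $C$.*

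*(c) The stock can be sampled in polynomial time. Given $\omega$, the triples with that first entry can be listed in polynomial time, together with their masses divided by $\pi(\omega)$. The same holds for the second entry.*

*(d) All but $4\eta n+\Lambda E$ of the links have total mass at least $K^{-1/4}$.*

We prove the lemma in Sections 3.2–3.4. First we show how it is used.

A *state* $s=(\omega_1,\dots,\omega_G,y)$ consists of $G=\lceil K^{3/4}\rceil$ stocks and a vector $y\in\{-1,0,1\}^n$. Bid $l$ is a *helper* if $y_l\ne0$. A helper is currently rejected if $y_l=\sigma_l$, and currently accepted if $y_l=-\sigma_l$. Thus negating $y_l$ adds $y_la_l$ to the net demand, where $y_l$ is the old value.

A *move* $s\to s'$ for bid $j$ consists of an index $g$ and a triple $(\omega_g,\omega',S)$ of $L_j$ such that $y$ agrees with $S$ on the support of $S$. The move replaces $\omega_g$ by $\omega'$ and negates $y$ on that support. Its *forward rate* and *backward rate* are
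$$\frac{(2/\eta)^{|S|}L_j(\omega_g,\omega',S)}{\pi(\omega_g)}\qquad\text{and}\qquad\frac{(2/\eta)^{|S|}L_j(\omega_g,\omega',S)}{\pi(\omega')}.$$
Let $W^+(s)$ be the sum of the forward rates of the moves out of $s$. Let $W^-(s')$ be the sum of the backward rates of the moves into $s'$. The *load* of a move $s\to s'$ is $\max\{W^+(s),W^-(s')\}$.

**Algorithm 3.1.**

1. *Sample $G$ independent stocks.*
2. *For each $l$, independently set $y_l=\sigma_l$ with probability $\eta$, and $y_l=0$ otherwise.*
3. *For each bid $j$ with $y_j=0$, in order, select at most one move for $j$:*
   - *If $\sigma_j=1$, make each move out of the current state with probability equal to its forward rate divided by its load.*
   - *If $\sigma_j=-1$, reverse each move into the current state with probability equal to its backward rate divided by its load.*
   - *Accept $j$ if a move was selected.*
4. *Accept the helpers with $y_l=-\sigma_l$.*

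PROOF. (of Theorem 2.1). The probabilities in step 3 sum to at most one, and Lemma 3.1(c) lets us compute them in polynomial time.

Let $\Pi$ be the law of the initial state. For a move $s\to s'$, the product of $\Pi(s)$ and the forward rate equals the product of $\Pi(s')$ and the backward rate. Call this number the *flow* of the move. If $j$ is not a helper, then $\sigma_j$ is uniform and independent of the current state. After averaging over $\sigma_j$, the step for $j$ therefore satisfies detailed balance. So the state always has law $\Pi$.

By (1), the final net demand is the final content of the $G$ stocks minus their initial content. It is thus a sum of at most $2G\Lambda\rho\le K^2R=r$ lots in expectation. This proves both bounds on the imbalance.

Now let $L_j$ have mass $\alpha\ge K^{-1/4}$. Let $u_S(y)$ equal $(2/\eta)^{|S|}$ if $y$ agrees with $S$ on its support, and $0$ otherwise. Then $\mathbb Eu_S=1$ and $u_S\le C$. Also, $u_S$ and $u_{S'}$ are independent when $S$ and $S'$ have disjoint supports.

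Write $W^+=\sum_gW_g$ according to the index of the move. Then $\mathbb EW_g=\alpha$, and Lemma 3.1(b) gives $\mathbb EW_g^2\le C$. For $g\ne g'$, Lemma 3.1(a) gives
$$\mathbb EW_gW_{g'}=\iint\mathbb E[u_Su_{S'}]\,dL_j\,dL_j\le\alpha^2+C\theta\alpha.$$
Hence $W^+$ has mean $A=G\alpha$, and
$$\frac{\operatorname{Var}W^+}{A^2}\le \frac C{G\alpha^2}+\frac{C\theta}\alpha=o(1).$$
The moves out of states with $W^+>(1+\eta)A$ have total flow
$$\mathbb E\big[W^+;\,W^+>(1+\eta)A\big]\le\frac{(1+\eta)\operatorname{Var}W^+}{\eta^2A}=o(A).$$
The same argument applies to $W^-$. The total flow is $A$, so moves with load at most $(1+\eta)A$ carry flow $A-o(A)$.

No rate depends on $y_j$. So, given that $j$ is not a helper, its acceptance probability is the sum over all moves of flow divided by load. This is at least $1/(1+\eta)-o(1)$. Bid $j$ is therefore rejected with probability at most $3\eta$. By Lemma 3.1(d), at most $7\eta n+\Lambda E$ bids are rejected in expectation. Rescaling $\eta$ completes the proof. □

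### 3.2 Pairs and Parcels

Some lots may nearly always be traded together. We package such lots into parcels, so that different parcels are only weakly correlated.

**Definition 4.** *A* class *is a nonempty set $\mathcal C$ of ordered pairs of distinct bids, with at most $k$* left types *and at most $k$* right types*. Each pair $\tau=(j,j')$ has one* parcel *of each type, and parcels of different types are distinct. A parcel $x$ has a content $c(x)$, which is a sum of at most $k$ lots. The left contents of $\tau$ minus its right contents equal $a_j-a_{j'}$.*

*Let $\mu$ be the uniform distribution on $\mathcal C$, and let $\nu(x)=\mu(\tau\text{ has }x)$. The class is* regular *if the following two conditions hold.*

*(P1) For any $b\ge1$ parcels of distinct types on the same side,*
$$\mu(\tau\text{ has }x_1,\dots,x_b)\le(\theta\rho)^{b-1}\prod_i\nu(x_i).$$

*(P2) For every parcel $x$ and bid $l$, $\ \mu(l\in\tau\mid\tau\text{ has }x)\le\theta$.*

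We consider only parcels with $\nu(x)>0$. Each of them satisfies
$$\rho\nu(x)\ge r/(Kn^2)\ge N^{-4}.\tag{2}$$

The bids will be grouped into *buckets*. In a bucket of size $b$, each ordered pair has *weight* $1/(b-1)$. The pairs that begin with a given bid thus have total weight one.

**Lemma 3.2.** *In polynomial time, one can partition all but $2E$ bids into buckets of size at least $K$, and find at most $\Lambda$ disjoint regular classes of pairs within buckets. The weight is constant on each class, and the pairs in no class have total weight at most $\Lambda E$.*

PROOF. We bucket and pair the bids as in [12, 13]. Write each $a_j$ as a $k$-tuple of lots, padding with zero lots. Put
$$b_s=\big\lceil KD^{\max(k/2-s,\,0)}\big\rceil.$$
For $s=k,k-1,\dots,1$ in turn, do the following. While some $b_s$ remaining bids agree on a set $Z$ of $s$ positions, remove them as a bucket with *core* $Z$. At most $Mb_1\le2E$ bids remain at the end. In a bucket with $|Z|=s$, at most $b_{s+u}$ bids agree on any $u$ further positions.

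Fix $Z$, with $|Z|=s$. Split the other positions into sets $I$ and $J$, each of size at most $k/2$. Consider a pair $(j,j')$ in a bucket with core $Z$.

- Its left side lists the lots of $j$ in $I$ and the negated lots of $j'$ in $J$.
- Its right side lists the lots of $j'$ in $I$ and the negated lots of $j$ in $J$.

Each side has $k-s$ coordinates, possibly none. The left sum minus the right sum is $a_j-a_{j'}$.

Next we divide these pairs into nearly uniform parts, as in [2]. Let $\mathcal P$ be the pairs not yet assigned. For a set $B$ of coordinates on one side, a *fiber* over $B$ consists of all pairs with given values on $B$. For each pair and each $B$, round the size of its fiber down to a power of two. Keep the pairs with the most common resulting profile $(d_B)$. There are at least $|\mathcal P|/\Lambda_0$ of them, for a polylogarithmic $\Lambda_0$, and they meet at most $|\mathcal P|/d_B$ fibers over $B$.

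Repeatedly delete any fiber over any $B$ in which fewer than $d_B/(2^{k+2}\Lambda_0)$ kept pairs remain. There are at most $2^{k+1}$ sets $B$, so at least half of the kept pairs survive. The survivors form one part $\mathcal C$, and we repeat with $\mathcal P\setminus\mathcal C$. After at most $\Lambda$ rounds, all pairs are assigned.

Discard the parts with $|\mathcal C|<Eb_s$. Their total weight, over all $Z$, is at most $\Lambda E$. In a remaining part, let $N_B$ be the number of values taken on $B$. Each of these values has probability between $1/(\Lambda N_B)$ and $\Lambda/N_B$.

Partition the coordinates of each side into blocks so as to minimize $\prod_B(N_B/R)$. The blocks are the types, and their values are the parcels. Merging $b\ge2$ blocks does not decrease the product, so their union takes at least $R^{1-b}\prod_iN_{B_i}$ values. Hence
$$\mu(\tau\text{ has }x_1,\dots,x_b)\le\Lambda R^{b-1}\prod_i\nu(x_i).$$
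This gives (P1), because $\theta\rho=K^{1/2}R$.

Splitting a block into singletons does not decrease the product either, so $N_B\le RD^{|B|}$. Therefore each parcel of type $B$ belongs to at least
$$\frac{|\mathcal C|}{\Lambda N_B}\ge\frac{Kb_sD^{k/2-|B|}}{\Lambda}\ge \frac{K^2D^{k-s-|B|}}{\Lambda}$$
pairs. Suppose that $u$ coordinates of $B$ come from the second bid. Then at most $b_{s+u}$ of these pairs have a given first bid. Their proportion is at most $\Lambda/K$ times $D$ to the power
$$\max(k/2-s-u,\,0)-(k-s-|B|)=\max\big(|B|-u-k/2,\ |B|-(k-s)\big).$$
This exponent is at most zero, since $|B|-u\le k/2$ and $|B|\le k-s$. The same bound holds for a given second bid, and (P2) follows. □

### 3.3 Trees of Trades

Fix a regular class. We now look for two sequences of trades that convert the two sides of a pair into the same stock.

**Definition 5.** *The* tree *of depth $0$ from a parcel $x$ is the single leaf $x$. To grow a tree of depth $t+1$ from $x$, draw a pair $(j,j')$ from $\mu$, conditioned on having $x$. Its other parcels on the side of $x$ are* inputs*. From each parcel on the opposite side, grow an independent tree of depth $t$.*

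*The bids $j,j'$ receive the signs $+,-$ if $x$ is on the left, and $-,+$ otherwise. A* forest *consists of independent trees of equal depth, grown from all the parcels on one side of a pair.*

For a forest $\mathcal T$, let $B_l(\mathcal T)$ be the sum of the signs received by bid $l$. Telescoping gives
$$c(\text{roots})+c(\text{inputs})-c(\text{leaves})=\sum_lB_l(\mathcal T)a_l.\tag{3}$$
All depths will be at most $T=\lceil70k^2/(\varepsilon\eta)\rceil$, so forests have constant size. The shape of a tree depends only on its depth and the type of its root.

**Lemma 3.3.** *(a) Draw the root of a tree from $\nu$, restricted to one type. Then any $b\geq1$ specified leaves equal $x_1,\dots,x_b$ with probability at most $(\theta\rho)^{b-1}\prod_i\nu(x_i)$.*

*(b) In a forest grown from a fixed pair $\tau$, any $b$ specified inputs equal $x_1,\dots,x_b$ with probability at most $(\theta\rho)^b\prod_i\nu(x_i)$.*

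*(c) Such a forest uses any given bid with probability at most $C\theta$. With probability at least $1-C\theta$, it uses no bid twice and neither bid of $\tau$.*

PROOF. For (a), use induction on the depth. The first pair has law $\mu$. Suppose that the specified leaves lie in $b'$ of its subtrees. By (P1), replacing the roots of those subtrees by independent roots costs a factor of at most $(\theta\rho)^{b'-1}$. The subtrees then contribute $(\theta\rho)^{b-b'}$.

For (b) and (c), draw the pairs one at a time, from the roots down. Given the past, the next pair has law $\mu(\cdot\mid\text{has }x)$ for some $x$. Apply (P1) divided by $\nu(x)$ for (b), and (P2) for (c). □

Let $\pi_t$ be the law of $(\omega,\chi)$, defined as follows. The multiset $\omega$ contains an independent Poisson number of copies of each parcel $x$, with mean $\kappa_t(x)=k^t\rho\nu(x)$. The vector $\chi\in\{-1,1\}^n$ is uniform and independent of $\omega$. Its purpose is to make two forests agree on the signs of any bids they share.

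To *plant* a tree or forest $\mathcal T$ in $(\omega,\chi)$, add its leaves to $\omega$. Also, for each bid $l$ that occurs in it exactly once, overwrite $\chi_l$ with the sign of $l$. (A similar planting is used to prove the spread lemma in [19].)

For fixed $\mathcal T$, the result has a density $h_{\mathcal T}$ with respect to $\pi_t$, which is a product of two factors. The factor for $\chi$ is at most $C$. The factor for $\omega$ is
$$\frac{\#\{\text{injections sending each leaf to a copy of that parcel in }\omega\}}{\prod_{\text{leaves }x}\kappa_t(x)}.\tag{4}$$

Let *side $t$* mean the left side for even $t$, and the right side for odd $t$. For a pair $\tau$ and $0\le t<T$, define two laws by planting a random forest in a sample from $\pi_{t+1}$.

- For $P_\tau$, plant the depth-$t$ forest from side $t$ of $\tau$. When overwriting $\chi$, also include the two bids of $\tau$, signed as if $\tau$ had been entered from side $t+1$.
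- For $Q_\tau$, plant the depth-$(t+1)$ forest from side $t+1$ of $\tau$.

Let $p_\tau$ and $q_\tau$ be their densities with respect to $\pi_{t+1}$.

**Lemma 3.4.** *There is a $t<T$ such that all but a $2\eta$ fraction of the pairs in the class satisfy*
$$\int\min(p_\tau,q_\tau)\,d\pi_{t+1}\ge K^{-1/6}.$$

The proof tracks how much a planted tree reveals about its root. This information can drop sharply only a few times, and when it does not drop, the two laws overlap. The argument is modeled on Boltzmann's $H$-theorem and its collision trees [17]. Entropy increments are used in a similar way to couple random walks in [6].

PROOF. Let $f_t^x$ be the density obtained by planting a random depth-$t$ tree from $x$ in $\pi_t$. Define
$$\Phi_t=\mathbb E_{\tau\sim\mu}\sum_{x\text{ on side }t\text{ of }\tau}\int f_t^x\ln f_t^x\,d\pi_t.$$
Each summand is a relative entropy, so $\Phi_t\ge0$. At depth $0$, a summand equals
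$$\mathbb E\ln\frac{\omega_x+1}{\kappa_0(x)}\le\ln\Big(1+\frac1{\kappa_0(x)}\Big).$$
By (2), $\Phi_0\le5k\ln N$. We can therefore fix $t<T$ with
$$\Phi_t-\Phi_{t+1}\le\frac{5k\ln N}T\le\frac{\eta\ln K}{14}.\tag{5}$$
Below, integrals are with respect to $\pi_{t+1}$, and $\kappa=\kappa_{t+1}$. Put
$$F_\tau=\prod_{x\text{ on side }t+1\text{ of }\tau}f^x_{t+1}.$$

*Step 1: $F_\tau$ is rarely much larger than $q_\tau$.* Expand the product $F_\tau$ using (4). It counts maps from the leaves of a forest to $\omega$ that are injective on each tree. Classify these maps by which leaves go to the same copy. This gives a partition of the leaves, in which each block has at most one leaf from each tree.

By the factorial moments of the Poisson law, a partition contributes to $\int F_\tau$ at most $C$ times
$$\mathbb E_{\mathcal T}\Big[\mathbf 1\{\text{the leaves in each block }\beta\text{ equal one parcel }x_\beta\}\prod_\beta\kappa(x_\beta)^{1-|\beta|}\Big].\tag{6}$$
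Join two trees if they share a block. Given $\tau$, the trees are independent, so (6) is a product over the connected components. An isolated tree contributes the factor 1.

Consider a component with $u\ge2$ trees, and average its factor over $\tau$. By (P1), we may make the $u$ roots independent at the cost of a factor $(\theta\rho)^{u-1}$. Order the trees so that each one after the first shares a block with an earlier one.

Suppose that such a tree has $b\ge1$ leaves in blocks that meet earlier trees. Given the earlier trees, the values of these leaves are prescribed, and each leaf carries a factor $1/\kappa\le1/(\rho\nu)$. By Lemma 3.3(a), the tree contributes at most $(\theta\rho)^{b-1}\rho^{-b}\le1/\rho$. The average factor of the component is thus at most $\theta^{u-1}\le\theta$.

Call $\tau$ *good* if every nontrivial component of every partition has factor at most $\sqrt\theta$. By Markov's inequality, all but a $C\sqrt\theta$ fraction of the pairs are good.

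The partition into singletons gives the same terms as $q_\tau$, except when two trees share a bid. That has probability at most $C\theta$, by Lemma 3.3(c). Therefore
$$\int(F_\tau-q_\tau)^+\le C\sqrt\theta\qquad\text{for every good }\tau.\tag{7}$$
For every $\tau$, (2) and (6) give $\int F_\tau\le N^C$.

*Step 2: comparing $p_\tau$ with $F_\tau$.* Let $x$ be a parcel on side $t+1$. By Definition 5, the average of $P_\tau$ over the pairs having $x$ has density exactly $f_{t+1}^x$. Summing over the types gives
$$\mathbb E_\tau\mathbb E_{P_\tau}\ln F_\tau=\Phi_{t+1}.$$

The multiset in $\pi_{t+1}$ is a sum of $k$ independent copies of the multiset in $\pi_t$. So the multiset in $P_\tau$ can be produced by planting each tree in a separate copy, and then adding the copies. Relative entropy is additive over independent copies, and does not increase under a map. The conditional density of $\chi$ is at most $C$. Hence
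$$\mathbb E_\tau\mathbb E_{P_\tau}\ln p_\tau\le\Phi_t+C.$$
Put $Y=\ln(p_\tau/F_\tau)$. By (5),
$$\mathbb E_\tau\mathbb E_{P_\tau}Y\le(\eta\ln K)/14+C.$$

*Step 3: the overlap.* The negative part of $Y$ satisfies
$$\mathbb E_{P_\tau}Y^-\le\mathbb E_{P_\tau}\ln(1+e^{-Y})\le\ln\Big(1+\int F_\tau\Big).$$
By Step 1, its average over $\tau$ is at most $\ln3+C\sqrt\theta\ln N\le C$. Thus
$$\mathbb E_\tau\mathbb E_{P_\tau}Y^+\le(\eta\ln K)/14+C.$$
Apply Markov's inequality twice. For all but an $\eta$ fraction of the pairs, the event $Y\le(\ln K)/7+C$ has $P_\tau$-probability at least $1/2$. For these pairs,
$$\int\min(p_\tau,F_\tau)\ge K^{-1/7}/C.$$
If $\tau$ is also good, (7) lets us replace $F_\tau$ by $q_\tau$ at a loss of at most $CK^{-1/4}$. The claim follows. □

### 3.4 Constructing the Links

PROOF. (of Lemma 3.1). Apply Lemma 3.2. The stock has an independent compartment $(\omega,\chi,\psi)$ for each class and each $t<T$. Here $(\omega,\chi)\sim\pi_{t+1}$, and $\psi$ is an independent copy of $\omega$. The content is the sum of the contents of all the parcels. The expected number of lots is at most $\Lambda\rho$.

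Fix a pair $\tau=(j,j')$ in a class, and fix $t$. Let $\mathcal T$ and $\mathcal T'$ range over the forests that define $P_\tau$ and $Q_\tau$. Let $h_{\mathcal T}$ and $h_{\mathcal T'}$ be the corresponding planting densities, where $h_{\mathcal T}$ includes the signs of $\tau$. Give each outcome $(\mathcal T,\mathcal T',\omega^+,\chi,\psi^-)$ the mass
$$\Pr(\mathcal T)\,\Pr(\mathcal T')\,\pi_{t+1}(\omega^+,\chi)\,\Pr(\psi=\psi^-)\cdot\frac{h_{\mathcal T}\,h_{\mathcal T'}}{\max(p_\tau,q_\tau)}(\omega^+,\chi),\tag{8}$$
with $0/0=0$. The total mass is $\int\min(p_\tau,q_\tau)\,d\pi_{t+1}$.

Each of the two forests determines a state of the compartment, namely
$$(\omega^+-\text{leaves},\ \ \chi,\ \ \psi^-+\text{inputs}).$$
Draw the other compartments from their laws, with the same values for both states. The state of the left forest $\mathcal T_L$ is the first entry of a triple, and the state of the right forest $\mathcal T_R$ is the second. Subtracting the two instances of (3) gives (1), with
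$$S=B(\mathcal T_R)-B(\mathcal T_L)-\mathbf 1_{j'},$$
where $\mathbf 1_{j'}$ is a unit vector.

Summing (8) over either forest gives a measure dominated by the true experiment of growing and planting the other forest. Delete the outcomes in which either forest uses a bid twice or uses a bid of $\tau$. By Lemma 3.3(c), this removes mass at most $C\theta$. In the remaining outcomes, both forests agree with $\chi$, so a bid used by both cancels. Thus $S\in\{-1,0,1\}^n$ and $S_j=0$. We have obtained a link $L_{\tau,t}$ for $j$, in which each bid other than $j'$ is used with mass at most $C\theta$.

The same domination shows that each marginal of the stock has density at most $C\phi(\psi)$. Here $\phi$ is the density obtained by adding the inputs of the corresponding random forest to a Poisson multiset. Expand $\mathbb E\phi^2$ as in (6), using two independent copies of the forest. The partitions are now matchings between their inputs. By Lemma 3.3(b), a matching of size $b$ contributes at most $\theta^b$. So $\mathbb E\phi^2\le C$.

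Finally, put
$$L_j=\frac1T\sum_{t<T}\ \sum_{\tau=(j,j')\text{ in a class}}\operatorname{weight}(\tau)\,L_{\tau,t}.$$
The weights in the inner sum total at most one, and each is at most $1/(K-1)\le\theta$. This gives (a) and, by convexity, (b).

For (c), enumerate the polynomially many choices of $\tau,t,\mathcal T,\mathcal T'$. Together with either state, they determine the outcome. Its mass divided by the probability of that state is a computable rational number, since the exponential factors of the Poisson laws cancel.

For (d), call a pair *useful* if it lies in a class and satisfies the bound of Lemma 3.4 for some $t$. The other pairs have total weight at most $2\eta n+\Lambda E$. So for all but $4\eta n+\Lambda E$ bids $j$, the useful pairs that begin with $j$ have weight at least $1/2$. For these bids, $L_j$ has mass at least
$$(K^{-1/6}-C\theta)/(2T)\ge K^{-1/4}.\qquad\square$$

## 4. HARDNESS

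We now show that the exponents cannot be improved for single-unit exchanges, under a cryptographic hypothesis. The obstacle is computational, because large balanced trades exist with far fewer bids.

**Proposition 4.1.** *In an unbiased exchange, the largest exactly balanced set of bids has expected size at least $n/2-m\ln(2nU+1)$.*

PROOF. Let $X=\sum_j\sigma_ja_j$. Draw $\sigma'$ independently from the conditional law of $\sigma$ given $X$. The bids with $\sigma_j\ne\sigma_j'$ are exactly balanced.

Put $u_j=\mathbb E[\sigma_j\mid X]$. Bid $j$ is in this set with probability $(1-\mathbb Eu_j^2)/2$. By Pinsker's inequality and the independence of the signs,
$$\sum_j\mathbb Eu_j^2/2\le\sum_jI(\sigma_j;X)\le H(X)\le m\ln(2nU+1).\qquad\square$$

**Definition 6.** *Fix $k\ge3$ and $0<\beta<k/2-1$. For a growing dimension $m_0$, put $n_0=\lfloor m_0^{k/2-\beta}\rfloor$. Draw $\lambda_1,\dots,\lambda_{n_0}$ independently and uniformly from the vectors in $\{-1,0,1\}^{m_0}$ with exactly $k$ nonzero entries.*

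*The* sparse learning-with-errors (LWE) hypothesis *for $(k,\beta)$ asserts the following, for some polynomially bounded modulus $q\ge4$ and some error distribution on the integers of absolute value at most $q/(4n_0)$. Let $v\in\mathbb Z_q^{m_0}$ be uniform, and let $e_j$ be independent errors. Given the $\lambda_j$, no randomized polynomial-time algorithm distinguishes the labels $\lambda_j\cdot v+e_j \bmod q$ from independent uniform labels with non-negligible advantage.*

Sparse LWE was introduced in [14], with coefficients ranging over $\mathbb Z_q$. Other coefficient distributions, constant sparsity, and attacks are studied in [1, 4, 8], and [4] gives low-degree evidence of hardness below $m_0^{k/2}$ samples. The version above is an assumption. We do not derive it from worst-case lattice problems.

Fix $c\ge0$. The *block exchange* consists of $\ell=\lceil m_0^c\rceil$ independent blocks on disjoint sets of items. Each block has $m_0$ items and $n_0$ bids drawn as in Definition 6. It is an unbiased single-unit exchange, with $m=\ell m_0$ and $n=\ell n_0$. By Proposition 4.1, it has balanced trades with $(1/2-o(1))n$ bids in expectation.

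**Theorem 4.2.** *Assume the sparse LWE hypothesis for $(k,\beta)$, and run any randomized polynomial-time algorithm on the block exchange. Except with negligible probability, every block in which it accepts a bid has an unbalanced item.*

PROOF. We use the standard dual attack [18]. Suppose that, with probability $\delta$, some block has a nonempty balanced set of accepted bids. Put the challenge vectors in a uniformly random block, generate the other blocks, and run the algorithm. Answer "LWE" if the challenge block has such a set and its labels sum to within $q/4$ of zero modulo $q$.

The algorithm does not see the labels, and the challenge block has such a set with probability at least $\delta/\ell$. With LWE labels, the secret cancels and the test passes. With uniform labels, it passes with probability at most $(q/2+1)/q\le3/4$. The advantage is at least $\delta/(4\ell)$, so $\delta$ is negligible. □

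**Corollary 4.1.** *Let $k\ge3$ and $U=1$, and assume the sparse LWE hypothesis for all $\beta$. Then the exponent $k/2$ in Theorem 2.1 cannot be replaced by a smaller constant. This remains true if $r$ is restricted to be of order $m^b$, for any fixed $b\in[0,1)$. The exponents $1-2/k$ and $k/2$ in Corollary 2.1 cannot be lowered either.*

PROOF. Take $\eta=1/4$, and take $\varepsilon$ so small that $N^\varepsilon=O(m_0^{\beta/2})$ on the block exchange.

Suppose that Theorem 2.1 held with exponent $k/2-2\beta$. Take $c=b/(1-b)$ and $r=\ell/8$. The algorithm would reject at most $n/4+o(n)$ bids in expectation. But by Theorem 4.2, it accepts at most $n_0r+o(n)=n/8+o(n)$ bids in expectation. This is a contradiction.

For Corollary 2.1(a), give all bids margin 1 and set $\gamma=m_0^{k/2}$. With exponent $1-2/k-4\beta/k$, the expected net surplus would be at least $3n/4-o(n)$. But a block with an unbalanced item contributes at most $n_0-\gamma<0$. So the net surplus is positive only with negligible probability.

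For Corollary 2.1(b), use a single block with margins 1. Exponent $k/2-2\beta$ would give a nonempty balanced trade with constant probability, again contradicting Theorem 4.2. □

## 5. CONCLUSIONS

We studied exchanges with arbitrary bundles of at most $k$ items, polynomially bounded quantities, and random directions. Tolerating $r$ unbalanced items lets a polynomial-time algorithm accept almost all the bids, once there are somewhat more than $r(mU/r)^{k/2}$ of them. In single-unit exchanges with known reference prices and bounded margins, the resulting additive loss grows with the disposal cost as $\gamma^{1-2/k}$. Under the sparse LWE hypothesis, these exponents are optimal for single-unit exchanges with $k\ge3$.

Several questions remain. We have not shown that the dependence on $U$ is optimal. Our surplus guarantees need the reference prices as input. Finally, the algorithm enumerates trees of constant but large size, and it would be valuable to obtain the same trade-off from a simple local search.
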